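# A distribution-free constrained minimum criterion for variable selection with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained minimum criterion selects the smallest linear model that is compatible with the data at a level $\gamma$. Tsao (2019) proved that it is consistent and is asymptotically correct with probability at least $\gamma$, assuming normal errors, a fixed number $p$ of variables and a regular design. We replace its likelihood ratio by a rank statistic with clipped weights, and prove a finite-sample guarantee for every design, including $p>n$, and for independent errors with any common distribution. If $s$ variables are active, then with probability at least $\gamma$ the criterion selects at most $s$ variables and has truncated prediction loss at most a universal constant times $s\log(ep/s)+\log\{1/(1-\gamma)\}$. On this event it finds the true model if all other models of size at most $s$ lie beyond that bound. For fixed $p$ and a single sequence of design rows, the slope estimator is consistent and the selection guarantee holds asymptotically whenever the smallest eigenvalue of the centered Gram matrix diverges. For $\gamma>1/2$, no method can weaken this condition, even under normal errors.

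**MSC 2010 subject classifications:** Primary 62J05; secondary 62G35.

**Keywords:** Variable selection criterion; Rank tests; Heavy-tailed errors; Sparse linear models.

## 1 Introduction

We work with the linear model
$$
y_i=\beta_0+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where $n\ge2$, the $x_i^T$ are the rows of a non-random $n\times p$ matrix $X$, and the errors are independent and identically distributed. The active variables form the set $S=\operatorname{supp}(\beta)$, of size $s=\|\beta\|_0$. The aim is to recover $S$ with a probability $\gamma=1-\alpha$ chosen by the user.

The constrained minimum criterion (CMC) of Tsao (2019) solves
$$
\text{minimize }\|b\|_0\quad\text{subject to}\quad h(b_0,b)\le (p+1)F_{\gamma,p+1,n-p-1}, \tag{2}
$$
where $h$ is the normal likelihood-ratio statistic against the full model, with estimated variance. Suppose that the errors are normal, $p$ is fixed and, with $\tilde x_i=(1,x_i^T)^T$,
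$$
\frac1n\sum_{i=1}^n\tilde x_i\tilde x_i^T\ \text{has a positive definite limit},\qquad \frac1n\max_{i\le n}\|\tilde x_i\|^2\to0. \tag{3}
$$
Theorem 2.1 of that paper states that the resulting estimator $\hat\beta_\gamma$ satisfies
$$
\hat\beta_\gamma\xrightarrow{p}\beta,\qquad \liminf_{n\to\infty}P\{\operatorname{supp}(\hat\beta_\gamma)=S\}\ge\gamma, \tag{4}
$$
and that the intercept is also estimated consistently. Tsao (2024a, 2024b) extended the criterion to other regular likelihood models.

Much is known beyond this setting when either the errors or the design are well behaved. For normal or sub-Gaussian errors, high-dimensional best subset selection is analyzed by Shen et al. (2013), Guo, Zhu and Fan (2020) and Gao and Aragam (2025). Heavy-tailed errors are allowed by Wang et al. (2020), who use ranks, and by d'Orsi et al. (2021), who use the Huber loss. Both impose restricted eigenvalue conditions and require the design to be bounded or well spread.

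Two lines of work on estimation come closest to dispensing with both kinds of assumption. For fixed $p$, Lai, Robbins and Wei (1979) showed that least squares is strongly consistent under finite variance once the smallest eigenvalue of the Gram matrix diverges, and Zhao, Rao and Chen (1993) obtained weak consistency of convex M-estimators under that design condition. The $\rho$-estimators of Baraud, Birgé and Sart (2017) have finite-sample Hellinger risk bounds on arbitrary designs. Their regression bounds involve a model for the error density and carry a logarithmic factor in $n$.

We show that the guarantee of the CMC can be freed from both kinds of assumption at once. The constraint in (2) has to change for this purpose. For example, take $p=1$, $x_i=(-1)^i$, $n$ even and standard Cauchy errors. The slope given by (2) is either zero or $\beta$ plus a standard Cauchy variable, so it is inconsistent for $\beta\neq0$.

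Our constraint is a rank test whose weights are clipped linear functions of the variables. Theorem 2.1 below bounds the size and the truncated prediction loss of the selected model for every $n$, $p$, $X$ and error distribution. It gives correct selection with probability at least $\gamma$ under a separation condition of order $s\log(ep/s)+\log(1/\alpha)$. No moment, density or symmetry is assumed, and the criterion uses neither $s$ nor the error scale. For fixed $p$ and a single sequence of rows, we deduce (4) under the sole condition
$$
\lambda_{\min}\Big\{\sum_{i=1}^n(x_i-\bar x_n)(x_i-\bar x_n)^T\Big\}\to\infty . \tag{5}
$$
We know of no earlier selection guarantee of this generality. The divergence in (5) may be arbitrarily slow, so a bound containing $\log n$ would not suffice. The main step is a maximal inequality for clipped linear subspaces that does not depend on $n$.

Section 2 defines the criterion, proves these results and gives lower bounds showing to what extent the conditions are necessary. Section 3 discusses limitations.

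## 2 The constrained minimum criterion based on ranks

### 2.1 The criterion

If $r$ is the residual vector of $(b_0,b)$ and $\hat\sigma^2$ is the residual mean square of the full model, the statistic in (2) can be written as
$$
h(b_0,b)=\hat\sigma^{-2}\max_w\,\{2w^Tr-\|w\|^2\},
$$
where $w$ ranges over the span of $\mathbf 1$ and the columns of $X$. We make two changes to this expression. Residuals are replaced by rank scores, which removes the dependence on the error distribution. The weights $w$ are clipped, which prevents a few rows of high leverage from hiding the evidence in the others.

Let $\psi(t)=\max\{-1,\min(1,t)\}$, applied to vectors coordinatewise, and let
$$
\mathcal W_k=\{\psi(m\mathbf 1+X\delta): m\in\mathbb R,\ \|\delta\|_0\le k\},\qquad k=1,\dots,p .
$$
Let $R_i(b)$ be the rank of $y_i-x_i^Tb$. Ties are broken by independent uniform variables attached to the observations, the same ones for all $b$. With the Wilcoxon scores $a_i(b)=\{2R_i(b)-n-1\}/(n-1)$, define
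$$
h_k(b)=\sup_{w\in\mathcal W_k}\Big\{w^Ta(b)-\frac{\|w\|^2}{120}\Big\}. \tag{6}
$$
The number 120 is convenient for the proof and has not been optimized.

At $b=\beta$ the ranks form a uniformly distributed permutation. Hence $G_k(t)=P\{h_k(\beta)\ge t\}$ is determined by $X$ alone, and $G_k\{h_k(\beta)\}$ is a valid $p$-value. We define the level of $b$ by
$$
\ell(b)=\min_{1\le k\le p}3^kG_k\{h_k(b)\}.
$$
Since $\sum_k3^{-k}\le1/2$,
$$
P\{\ell(\beta)<\eta\}\le\eta/2\qquad\text{for all }\eta>0. \tag{7}
$$

**Constrained minimum criterion based on ranks:** for $\gamma=1-\alpha\in(0,1)$, let $\hat\beta_\gamma$ be any solution of
$$
\text{minimize }\|b\|_0\quad\text{subject to}\quad \ell(b)\ge\min\{\alpha,\ \max_{b'}\ell(b')\}. \tag{8}
$$

The function $\ell$ takes finitely many values, so the maximum exists and (8) always has a solution. The maximum matters only when no vector reaches level $\alpha$. From now on $\hat\beta_\gamma$ refers to (8), and our results hold for all of its solutions simultaneously.

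We call $\tau>0$ a *scale* of the errors if
$$
P(|\varepsilon_1-\varepsilon_2|\le\tau)\ge1/2. \tag{9}
$$
Every distribution has a scale, and $\tau=\sigma$ is one for $N(0,\sigma^2)$. The truncated prediction loss and the separation of the true model are
$$
D_\tau(\delta)=\min_{m\in\mathbb R}\sum_{i=1}^n\min\Big\{1,\frac{(m+x_i^T\delta)^2}{\tau^2}\Big\}, \tag{10}
$$
$$
\Delta_\tau(\beta)=\inf\{D_\tau(b-\beta):\ \|b\|_0\le s,\ \operatorname{supp}(b)\ne S\}, \tag{11}
$$
with $\inf\emptyset=\infty$. We write $H(k)=k\log(ep/k)$ and $H(0)=0$. On $[0,p]$ this function is increasing and concave, and $H(k)\ge k$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line in the proofs.

### 2.2 Two inequalities for clipped linear functions

Clipping maps very long vectors to short ones, so a ball in a clipped subspace need not be the image of a ball of comparable radius. The first lemma shows that its Gaussian complexity is nevertheless at most that of a ball in the subspace, up to a constant.

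The proof confines the large coordinates to a small random set. It combines the leave-one-out bound on leverages under uniform sampling of Cohen et al. (2015) with a Gaussian change of measure, as in the PAC-Bayesian arguments of Audibert and Catoni (2011). Clarkson, Wang and Woodruff (2019) also isolate large coordinates by means of leverage-type weights, in their study of the truncated loss.

**Lemma 2.1** *Let $L\subset\mathbb R^n$ be a subspace of dimension at most $d$, let $K\ge d\ge1$, and let $g\sim N(0,I_n)$. For all $\lambda>0$,*
$$
E\exp\Big[\lambda\sup\{g^T\psi(u):u\in L,\ \|\psi(u)\|^2\le K\}\Big]\le\exp(Cd+\lambda^2K). \tag{12}
$$

**Proof.** We may assume $L\neq\{0\}$. By monotone convergence, it suffices to take the supremum over a finite set $\mathcal U$ of admissible vectors that contains $0$. Choose a basis of $L$, and let $z_i^T$ be the rows of the matrix having these basis vectors as columns. After multiplying the basis by a large number, each $u\in\mathcal U$ has the form $u_i=z_i^T\delta$ with $\|\delta\|\le1$. For $A\subset\{1,\dots,n\}$ put
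$$
Q_A=I+\sum_{i\in A}z_iz_i^T,\qquad q_i(A)=z_i^TQ_A^{-1}z_i .
$$
Taking a trace shows that $\sum_{i\in A}q_i(A)\le d$.

Let $\theta=d/(2K)\le1/2$. Define a law $\mu$ for a pair $(A,\zeta)$ as follows. Each index belongs to $A$ independently with probability $\theta$, and given $A$, $\zeta\sim N(0,Q_A^{-1})$. Put
$$
J=\{i:\ q_i(A)>1\ \text{ or }\ |z_i^T\zeta|>1\}.
$$
We claim that, for every $u\in\mathcal U$,
$$
\mu(\mathcal E_u)\ge e^{-5d},\qquad\text{where}\quad \mathcal E_u=\Big\{|J|\le20K,\ \sum_{i\notin J}u_i^2\le16K\Big\}. \tag{13}
$$

Fix $u$, with coefficient vector $\delta$, and let $B=\{i:|u_i|>1\}$. Then $|B|+\sum_{i\notin B}u_i^2\le K$. Define a second law $\mu_u$ under which only the indices outside $B$ are sampled, again with probability $\theta$, and $\zeta\sim N(\delta,Q_A^{-1})$ given $A$. The chain rule for the Kullback–Leibler divergence gives
$$
\mathrm{KL}(\mu_u\|\mu)=|B|\log\frac1{1-\theta}+\frac{\|\delta\|^2}2+\frac\theta2\sum_{i\notin B}u_i^2\le2\theta K+\frac12=d+\frac12. \tag{14}
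$$

Write $E_u$ for expectation under $\mu_u$. By the Sherman–Morrison formula, $q_i(A\cup\{i\})=q/(1+q)$ with $q=q_i(A\setminus\{i\})\ge q_i(A)$. Hence $\min\{1,q_i(A)\}\le2q_i(A\cup\{i\})$. For $i\notin B$, the set $A\cup\{i\}$ is independent of the event $\{i\in A\}$, so
$$
E_u\sum_{i\notin B}\min\{1,q_i(A)\}\le\frac2\theta\,E_u\sum_{i\in A}q_i(A)\le4K .
$$
Given $A$, the variable $z_i^T\zeta$ has mean $u_i$ and variance $q_i(A)$. Markov's inequality gives $\mu_u(i\in J\mid A)\le u_i^2+\min\{1,q_i(A)\}$. Therefore
$$
E_u|J|\le|B|+\sum_{i\notin B}u_i^2+4K\le5K .
$$
If $i\notin J$, then $q_i(A)\le1$ and $u_i^2\le2+2(z_i^T\zeta-u_i)^2$. Thus $E_u[u_i^2\,1\{i\notin J\}]\le4$. Using this for $i\in B$, we get
$$
E_u\sum_{i\notin J}u_i^2\le4|B|+\sum_{i\notin B}u_i^2\le4K .
$$
Two more applications of Markov's inequality give $\mu_u(\mathcal E_u)\ge1/2$. By the data processing inequality,
$$
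\mathrm{KL}(\mu_u\|\mu)\ge\mu_u(\mathcal E_u)\log\{1/\mu(\mathcal E_u)\}-\log2 .
$$
With (14), this yields $\log\{1/\mu(\mathcal E_u)\}\le2d+1+2\log2\le5d$, which proves (13).

Next fix a set $J$ with $|J|\le20K$. Let $M_J$ be the maximum of $g^T\psi(u)$ over those $u\in\mathcal U$ with $\sum_{i\notin J}u_i^2\le16K$. We bound $EM_J$ by splitting the sum at $J$.

Outside $J$, the Sudakov–Fernique inequality allows us to remove the 1-Lipschitz function $\psi$. The remaining vectors lie in a ball of radius $4\sqrt K$ in a space of dimension at most $d$, so this part contributes at most $4\sqrt{Kd}$.

On $J$, the functions $i\mapsto\psi(u_i)$ are bounded by one and arise from a space of dimension at most $d$ by a fixed monotone map. Such a class has covering numbers at most $(C/\epsilon)^{Cd}$, $0<\epsilon<1$, in $L_2$ of any probability measure [van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7]. By Dudley's entropy bound, this part contributes at most $C\sqrt{d|J|}$.

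Thus $EM_J\le C\sqrt{Kd}$. As $M_J$ is a $\sqrt K$-Lipschitz function of $g$, Gaussian concentration gives
$$
Ee^{\lambda M_J}\le\exp(C\lambda\sqrt{Kd}+\lambda^2K/2)\le\exp(Cd+\lambda^2K).
$$
Finally, for each fixed $g$, apply (13) to a maximizing $u$ to obtain
$$
\exp\Big\{\lambda\max_{u\in\mathcal U}g^T\psi(u)\Big\}\le e^{5d}\int1\{|J|\le20K\}\,e^{\lambda M_J}\,d\mu .
$$
Taking the expectation in $g$ proves (12). $\square$

The second lemma transfers this bound to sums over pairs of observations.

**Lemma 2.2** *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed. Let $f(\xi,\xi',t)$ be measurable and 2-Lipschitz in $t$, with*
$$
f(\xi,\xi',0)=0,\qquad f(\xi,\xi',t)=f(\xi',\xi,-t),\qquad Ef(\xi_1,\xi_2,t)=0 .
$$
*Put $Z(w)=(n-1)^{-1}\sum_{i<j}f(\xi_i,\xi_j,w_i-w_j)$. Then, for $1\le k\le p$ and $x>0$,*
$$
P\Big[\sup_{w\in\mathcal W_k}\Big\{Z(w)-\frac{\|w\|^2}{120}\Big\}>C\{H(k)+x\}\Big]\le e^{-x}. \tag{15}
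$$

**Proof.** Fix a set $T$ of $k$ columns, and let $L_T$ be their span together with $\mathbf 1$. For $K\ge k+1$, let $Y_{T,K}=\sup|Z(w)|$. This supremum and those in the next display are over $w\in\psi(L_T)$ with $\|w\|^2\le K$, a set that is symmetric about zero.

Let $N=\lfloor n/2\rfloor$. As in Hoeffding (1963), $Z(w)$ equals $n/(2N)\le3/2$ times the average, over all choices of $N$ disjoint pairs $(i_l,j_l)$, of the sums
$$
\sum_{l=1}^Nf_l(w),\qquad f_l(w)=f(\xi_{i_l},\xi_{j_l},w_{i_l}-w_{j_l}).
$$
Each sum has independent centered terms. Let $\sigma_1,\sigma_2,\dots$ be independent random signs and let $\Phi(t)=e^{\lambda t}$ with $\lambda>0$. With maxima taken over the choices of pairs,
$$
\begin{aligned}
E\Phi(Y_{T,K})&\le\max E\Phi\Big(3\sup\Big|\sum_l\sigma_lf_l(w)\Big|\Big)
\le\max E\Phi\Big(12\sup\Big|\sum_l\sigma_l(w_{i_l}-w_{j_l})\Big|\Big)\\
&\le E\Phi\Big(24\sup\Big|\sum_{i=1}^n\sigma_iw_i\Big|\Big)\le E\Phi\big(31\sup g^Tw\big).
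\end{aligned}
$$
The first step uses Jensen's inequality and symmetrization. The second is the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12], which removes 1-Lipschitz maps vanishing at zero at the cost of a factor 2 inside $\Phi$. The third splits the sum in two by convexity and restores the missing coordinates by Jensen's inequality. The last is Jensen's inequality with $E|g_i|=\sqrt{2/\pi}$.

Lemma 2.1 and Markov's inequality, with $\lambda$ a small universal constant, now give
$$
P(Y_{T,K}>K/240)\le\exp(Ck-cK).
$$
Take $K_r=2^rK_0$ for $r\ge0$, where $K_0$ is a sufficiently large universal multiple of $H(k)+x$. There are at most $e^{H(k)}$ sets $T$. By the union bound, with probability at least $1-e^{-x}$ we have $Y_{T,K_r}\le K_r/240$ for all $T$ and $r$.

On this event, $Z(w)\le K_0/240$ if $\|w\|^2\le K_0$, and $Z(w)\le\|w\|^2/120$ if $K_{r-1}<\|w\|^2\le K_r$ for some $r\ge1$. This proves (15). $\square$

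### 2.3 Selection and estimation accuracy

**Theorem 2.1** *There is a universal constant $C$ with the following property. Consider model (1) with any $n\ge2$, $p\ge1$, $X$, $\beta_0$ and $\beta$, and with independent errors having any common distribution. Let $\tau$ be a scale of the errors and let $\gamma=1-\alpha\in(0,1)$.*

*(i) For each $\eta\in(0,\alpha]$, with probability at least $1-\eta$, every $b$ that satisfies the constraint in (8) obeys*
$$
D_\tau(b-\beta)\le C\{H(\|b-\beta\|_0)+\log(1/\eta)\}. \tag{16}
$$

*(ii) With probability at least $\gamma$,*
$$
\|\hat\beta_\gamma\|_0\le s\qquad\text{and}\qquad D_\tau(\hat\beta_\gamma-\beta)\le C\{H(s)+\log(1/\alpha)\}. \tag{17}
$$

*(iii) If $\Delta_\tau(\beta)>C\{H(s)+\log(1/\alpha)\}$, then*
$$
P\{\operatorname{supp}(\hat\beta_\gamma)=S\}\ge\gamma. \tag{18}
$$

**Proof.** Put $s_{ij}(b)=\operatorname{sign}\{R_i(b)-R_j(b)\}$. Since $\sum_{j\ne i}s_{ij}(b)=2R_i(b)-n-1$,
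$$
w^Ta(b)=\frac1{n-1}\sum_{i<j}(w_i-w_j)s_{ij}(b). \tag{19}
$$

We first bound $h_k(b)$ from above for vectors of a given level. The ranks at $b=\beta$ have the same law as those of independent uniform variables. Lemma 2.2 with $f(\xi,\xi',t)=t\operatorname{sign}(\xi-\xi')$ therefore gives $G_k(t)\le e^{-x}$ for $t>C\{H(k)+x\}$. Taking $e^{-x}=\eta3^{-k}/2$, we obtain the deterministic implication
$$
\ell(b)\ge\eta\quad\Longrightarrow\quad h_k(b)\le C\{H(k)+\log(1/\eta)\}\ \text{ for all }k. \tag{20}
$$

For a lower bound on $h_k(b)$ we use increments of the Wilcoxon dispersion of Jaeckel (1972). Let
$$
\varphi(e,t)=\frac{|e+\tau t|-|e|}{\tau},\qquad \bar\varphi(t)=E\varphi(\varepsilon_1-\varepsilon_2,t).
$$
The function $\varphi$ is 1-Lipschitz in $t$ and bounded by $|t|$, so the expectation exists. As $\varepsilon_1-\varepsilon_2$ is symmetric,
$$
\bar\varphi(t)=E\big(|t|-|\varepsilon_1-\varepsilon_2|/\tau\big)_+=\int_0^{|t|}P(|\varepsilon_1-\varepsilon_2|\le\tau v)\,dv .
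$$
The integrand is bounded below by a crude form of an inequality of Alon and Yuster (1995). For $0<v\le1$, partition the line into half-open intervals of length $\tau v$, and let $\pi_l$ be their probabilities under the error distribution. By (9) and the Cauchy–Schwarz inequality,
$$
\frac12\le\sum_{|l-l'|\le\lceil1/v\rceil}\pi_l\pi_{l'}\le(2\lceil1/v\rceil+1)\sum_l\pi_l^2\le\frac5v\,P(|\varepsilon_1-\varepsilon_2|\le\tau v).
$$
So the integrand is at least $v/10$. By (9), the same is true for $1\le v\le2$. Hence
$$
\bar\varphi(t)\ge t^2/20\qquad\text{for }|t|\le2. \tag{21}
$$

Now take any $b$ with $\|b-\beta\|_0\le k$. Let $u=X(\beta-b)$, let $m$ be a median of the coordinates of $u$, and put $w=\psi\{(u-m\mathbf 1)/\tau\}$. Then $w\in\mathcal W_k$ and $\|w\|^2\ge D_\tau(b-\beta)$. At most $n/2$ coordinates of $w$ are positive and at most $n/2$ are negative. Thus $(\sum_iw_i)^2\le n\|w\|^2/2$, and
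$$
\frac1{n-1}\sum_{i<j}(w_i-w_j)^2=\frac{n\|w\|^2-(\sum_iw_i)^2}{n-1}\ge\frac{\|w\|^2}2. \tag{22}
$$

Fix $i<j$ and write $t=w_i-w_j$ and $e=\varepsilon_i-\varepsilon_j$. If $t\ne0$, then $u_i-u_j=\omega\tau t$ for some $\omega\ge1$, because $\psi$ is non-decreasing and 1-Lipschitz. The difference between the two residuals is $e+\omega\tau t$. However ties are broken, $s_{ij}(b)$ is a subgradient of the absolute value at that point. By convexity,
$$
t\,s_{ij}(b)\ge\frac{|e+\omega\tau t|-|e|}{\omega\tau}\ge\varphi(e,t). \tag{23}
$$
The inequality between the outer terms also holds when $t=0$.

Let $Z$ be the process of Lemma 2.2 with $\xi_i=\varepsilon_i$ and $f(\xi,\xi',t)=\bar\varphi(t)-\varphi(\xi-\xi',t)$. Let $V_k$ be the corresponding supremum in (15). Equations (19) and (21)–(23) give $w^Ta(b)\ge\|w\|^2/40-Z(w)$. Therefore
$$
h_k(b)\ge\Big(\frac1{40}-\frac2{120}\Big)\|w\|^2-V_k\ge\frac{D_\tau(b-\beta)}{120}-V_k, \tag{24}
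$$
simultaneously for all $b$ with $\|b-\beta\|_0\le k$.

By (7) and Lemma 2.2 with $e^{-x}=\eta3^{-k}$, the event
$$
\ell(\beta)\ge\eta,\qquad V_k\le C\{H(k)+\log(1/\eta)\}\ \text{ for all }k
$$
has probability at least $1-\eta$. On it, the right-hand side of the constraint in (8) is at least $\eta$, so (20) applies to every feasible $b$. Combining (20) and (24) with $k=\|b-\beta\|_0$ proves (i), the case $b=\beta$ being trivial.

Take $\eta=\alpha$. On the same event $\beta$ is feasible, so $\|\hat\beta_\gamma\|_0\le s$ and $\|\hat\beta_\gamma-\beta\|_0\le\min(2s,p)$. Since $H\{\min(2s,p)\}\le2H(s)$, part (ii) follows after enlarging $C$. Part (iii) follows from (ii) and (11). $\square$

The loss in (17) has a simple interpretation. It is at most $K$ exactly when, for some $m$ and some set $B$ of rows,
$$
|B|+\tau^{-2}\sum_{i\notin B}\{m+x_i^T(\hat\beta_\gamma-\beta)\}^2\le K .
$$
Thus the usual normal-theory rate for the prediction error holds on every design, once a few rows are set aside. Let $K$ be the bound in (17), and suppose that $\sum_{i\notin B}(m+x_i^T\delta)^2\ge\rho n\|\delta\|^2$ for some $\rho>0$ and all $m$, $|B|\le K$ and $\|\delta\|_0\le2s$. Then (17) gives $\|\hat\beta_\gamma-\beta\|^2\le\tau^2K/(\rho n)$. It also gives correct selection if $\beta_j^2$ exceeds this quantity for all $j\in S$.

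We now return to fixed $p$ and recover the conclusions (4).

**Corollary 2.1** *Fix $p$, $\beta_0$, $\beta$ and an arbitrary error distribution in (1). Suppose either that the rows are the first $n$ terms of a single sequence satisfying (5), or that they satisfy (3).*

*(i) For each fixed $\gamma\in(0,1)$, $\hat\beta_\gamma\xrightarrow{p}\beta$, and (18) holds for all sufficiently large $n$.*

*(ii) If zero is the unique median of the errors, then for fixed $\gamma$ the sample median of the $y_i-x_i^T\hat\beta_\gamma$ converges in probability to $\beta_0$.*

*(iii) There is a sequence $\gamma_n\to1$, depending only on the design, such that $\hat\beta_{\gamma_n}\xrightarrow{p}\beta$ and $P\{\operatorname{supp}(\hat\beta_{\gamma_n})=S\}\to1$.*

**Proof.** Define
$$
F_n(m,\delta)=\sum_{i=1}^n\psi(m+x_i^T\delta)^2,\qquad \Lambda_n(r)=\min_{m^2+\|\delta\|^2=r^2}F_n(m,\delta).
$$
We first show that $\Lambda_n(r)\to\infty$ for each $r>0$.

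Under (5), the series $\sum_i(m+x_i^T\delta)^2$ diverges for every $(m,\delta)\ne0$. A divergent series of non-negative terms still diverges when its terms are truncated at one. Hence, for any $M$, the increasing open sets $\{F_n>M\}$ cover the sphere of radius $r$. By compactness, one of them contains it.

Under (3), write $v_i=m+x_i^T\delta$. Then $F_n\ge\sum_iv_i^2/\max(1,\max_iv_i^2)$. Uniformly on the sphere, the numerator is at least a positive multiple of $n$ for large $n$, and the denominator is $o(n)$. So the claim holds in both cases.

Since $F_n$ is non-decreasing along rays from the origin,
$$
F_n(m/\tau,\delta/\tau)\ge\Lambda_n(r/\tau)\qquad\text{whenever }m^2+\|\delta\|^2\ge r^2. \tag{25}
$$
As $H(k)\le p$, Theorem 2.1(i) gives $D_\tau(\hat\beta_\gamma-\beta)=O_p(1)$. With (25), this proves consistency. If $s\geq1$, every competitor in (11) has a zero at some position in $S$, so
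$$
\Delta_\tau(\beta)\ge\Lambda_n\big(\min_{j\in S}|\beta_j|/\tau\big)\to\infty .
$$
If $s=0$, the separation is infinite. Theorem 2.1(iii) completes the proof of (i).

For (ii), let $u=X(\beta-\hat\beta_\gamma)$ and let $\hat m$ attain the minimum defining $D_\tau(\beta-\hat\beta_\gamma)$. By (25), $\hat m\xrightarrow{p}0$. For each $r>0$, the number of indices with $|\hat m+u_i|>r$ is $O_p(1)$. Thus the fraction of residuals $\beta_0+\varepsilon_i+u_i$ with $|u_i|>2r$ tends to zero in probability. Both $P(\varepsilon_1\ge r)$ and $P(\varepsilon_1\le-r)$ are below $1/2$. By the law of large numbers, the sample median lies within $3r$ of $\beta_0$ with probability tending to one.

For (iii), choose $r_n\to0$ so slowly that $\Lambda_n(r_n)\to\infty$, and set $\alpha_n=1-\gamma_n=1/\{2+\Lambda_n(r_n)\}$. For every fixed $r>0$ and all large $n$,
$$
\Lambda_n(r/\tau)\ge\Lambda_n(r_n)>C\{p+\log(1/\alpha_n)\}.
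$$
Both assertions follow from (25) and Theorem 2.1(ii) and (iii). $\square$

### 2.4 Necessity of the conditions

The next result concerns arbitrary selection rules, which may be randomized. Its three parts address condition (5), the use of the truncated loss with the term $\log(1/\alpha)$, and the term $H(s)$. The proofs use the standard two-point and mixture methods.

**Theorem 2.2**

*(i) Fix $p$ and a single sequence of rows for which (5) fails. Under $N(0,1)$ errors and for $\gamma>1/2$, no rule $\hat S$ satisfies $\liminf_nP(\hat S=S)\ge\gamma$ for all $(\beta_0,\beta)$.*

*(ii) Fix any design, $\tau>0$ and two slope vectors $\beta$ and $b$. Suppose a rule selects $\operatorname{supp}(\beta)$ with probability at least $1-\alpha$ under $\beta$ and at most $\alpha$ under $b$, for all intercepts and all error distributions with scale $\tau$. Then*
$$
D_\tau(b-\beta)\ge\frac{\log\{1/(4\alpha)\}}{\log16}.
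$$

*(iii) Let $2\le s\le p^{1/3}$ and let the errors be $N(0,1)$. There are a design and a vector $\beta$ with $\|\beta\|_0=s$ and $\Delta_1(\beta)\ge s\log(p)/128$ for which the following holds. If a rule selects more variables than are active with probability at most $\alpha$ under every parameter value, then*
$$
P_\beta(\hat S=S)\le\alpha+\tfrac12\{\exp(2p^{-1/12})-1\}^{1/2}.
$$

**Proof.** (i) The eigenvalue in (5) is non-decreasing in $n$, so it is bounded by some $M$. The sets
$$
\Big\{(m,\delta):\ \|\delta\|=1,\ \sum_{i\le n}(m+x_i^T\delta)^2\le M\Big\}
$$
are non-empty, compact and decreasing, so they have a common point $(m,\delta)$. For $t>0$, the parameters $(0,0)$ and $(tm,t\delta)$ have different active sets. Their laws are within $t\sqrt M/2$ in total variation for all $n$. This is less than $2\gamma-1$ for small $t$, which proves the claim.

(ii) Take the error distribution $\frac34N(0,\tau^2/8)+\frac14N(0,M^2)$. It satisfies (9), because $\frac9{16}P\{|N(0,1)|\le2\}>\frac12$. By the Cauchy–Schwarz inequality, the Hellinger affinity between this distribution and its shift by $t$ is at least
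$$
\tfrac34e^{-t^2/\tau^2}+\tfrac14e^{-t^2/(8M^2)} .
$$
As $M\to\infty$, this tends to a limit that is at least $4^{-\min(1,t^2/\tau^2)}$.

Choose the difference of the two intercepts to attain the minimum in $D_\tau(b-\beta)$. The affinity between the two laws of $y$ then has lower limit at least $4^{-D_\tau(b-\beta)}$. The two error probabilities of any test sum to at least half the squared affinity. Hence $2\alpha\ge16^{-D_\tau(b-\beta)}/2$, as required.

(iii) Put $k=s-1$ and $v^2=k^2\log(p)/8$. Let $X_0$ be the $p\times p$ matrix for which $X_0b$ has the coordinates
$$
2v(b_j-b_{j+1})\quad(j<s),\qquad 2v\Big(b_1+\sum_{j>s}b_j\Big),\qquad vb_j\quad(j>s).
$$
Take an integer $N\ge v^2$, and form $X$ by stacking $N$ copies of $X_0/\sqrt N$ and $N$ copies of $-X_0/\sqrt N$. Pairing rows of opposite signs shows that
$$
X^TX=2X_0^TX_0,\qquad D_1(\delta)\ge\min(N,\|X_0\delta\|^2).
$$

Let $\beta$ equal one in its first $s$ positions and zero elsewhere. A competitor $b$ in (11) has $b_j=0$ for some $j\le s$. At least one of the following holds:

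1. $|b_1|\ge1/4$, in which case $\sum_{j<s}(b_j-b_{j+1})^2\ge1/(16s)$.
2. $|b_1+\sum_{j>s}b_j-1|\ge1/4$.
3. $\sum_{j>s}b_j\ge1/2$, in which case $\sum_{j>s}b_j^2\ge1/(4s)$ because $\|b\|_0\le s$.

In each case $\|X_0(b-\beta)\|^2\ge v^2/(4s)$. Thus $\Delta_1(\beta)\ge v^2/(4s)\ge s\log(p)/128$.

Among the last $p-s$ positions, form $k$ disjoint blocks of size $q=\lfloor(p-s)/k\rfloor\ge p/(2k)$. Let $T$ contain one position from each block, chosen independently and uniformly. Let $b_T$ equal $1/k$ on $T$ and zero elsewhere. The vector $X_0(b_T-\beta)$ equals $v/k$ in the coordinates indexed by $T$ and vanishes elsewhere.

Set the intercept to zero, and let $\bar P$ be the mixture of the laws of $y$ under the $b_T$. With $T'$ an independent copy of $T$,
$$
1+\chi^2(\bar P,P_\beta)=E\exp\Big(\frac{2v^2}{k^2}|T\cap T'|\Big)=\Big(1+\frac{p^{1/4}-1}{q}\Big)^k\le\exp(2p^{-1/12}).
$$
Each $b_T$ has only $s-1$ active variables, so $\bar P(\hat S=S)\le\alpha$. The total variation distance is at most $\frac12\sqrt{\chi^2}$, and the claim follows. $\square$

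## 3 Concluding remarks

For fixed $p$, a single sequence of rows and $\gamma>1/2$, Corollary 2.1 and Theorem 2.2(i) identify exactly when the selection guarantee in (4) is attainable. Some rule attains it under normal errors if and only if (5) holds. In that case the one rule (8) attains it under every error distribution. Normality therefore does not enlarge the class of design sequences on which the guarantee is possible.

For growing $p$, Theorem 2.2(iii) shows that the separation order $H(s)$ cannot be reduced uniformly over designs when $2\le s\le p^{1/3}$, among rules with the same protection against selecting too many variables. This is a worst-case statement. For normal errors and well-conditioned designs, the results on best subset selection cited in Section 1 need a separation of only order $\log p$ per omitted variable, and Theorem 2.1 does not supersede them there.

The results are statistical, and we have not given an efficient algorithm. The maximization in (6) is not concave, (8) requires a search over subsets, and the constant $C$ produced by our proof is large. This constant does not enter the criterion, which is calibrated by the permutation distributions $G_k$. We do not know whether a polynomial-time estimator can attain truncated loss of order $p$ on every design and under every error distribution.

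## References

[1] **Alon, N. and Yuster, R.** (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, **72**, 322–331.

[2] **Audibert, J.-Y. and Catoni, O.** (2011). Robust linear least squares regression. *Ann. Statist.*, **39**, 2766–2794.

[3] **Baraud, Y., Birgé, L. and Sart, M.** (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425–517.

[4] **Clarkson, K. L., Wang, R. and Woodruff, D. P.** (2019). Dimensionality reduction for Tukey regression. *Proceedings of the 36th International Conference on Machine Learning*.

[5] **Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A.** (2015). Uniform sampling for matrix approximation. *Proceedings of Innovations in Theoretical Computer Science*.

[6] **d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S.** (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. *Advances in Neural Information Processing Systems*, **34**.

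[7] **Gao, M. and Aragam, B.** (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[8] **Guo, Y., Zhu, Z. and Fan, J.** (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

[9] **Hoeffding, W.** (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

[10] **Jaeckel, L. A.** (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**, 1449–1458.

[11] **Lai, T. L., Robbins, H. and Wei, C. Z.** (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.*, **9**, 343–361.

[12] **Ledoux, M. and Talagrand, M.** (1991). *Probability in Banach Spaces*. Springer, Berlin.

[13] **Shen, X., Pan, W., Zhu, Y. and Zhou, H.** (2013). On constrained and regularized high-dimensional regression. *Ann. Inst. Statist. Math.*, **65**, 807–832.

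[14] **Tsao, M.** (2019). A constrained minimum criterion for variable selection. arXiv:1911.03873; later retitled "A constrained minimum criterion for model selection".

[15] **Tsao, M.** (2024a). Regression model selection via log-likelihood ratio and constrained minimum criterion. *Canad. J. Statist.*, **52**; arXiv:2107.08529.

[16] **Tsao, M.** (2024b). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.

[17] **van der Vaart, A. W. and Wellner, J. A.** (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[18] **Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y.** (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.*, **115**, 1700–1714.

[19] **Zhao, L. C., Rao, C. R. and Chen, X. R.** (1993). A note on the consistency of M-estimates in linear models. In *Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur*. Springer, New York.
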